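# Regret Bounds for Reinforcement Learning from Transition Frequencies Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

The analysis of UCRL2 uses randomness in two ways: to keep the true Markov decision process (MDP) inside the confidence regions, and to bound martingale sums. We ask what can be achieved from the first fact alone. An adversary chooses every transition and reward. Its only constraint is that, after $n$ uses of a state-action pair, the totals for this pair are within a known tolerance $B(n)$ of their means in an unknown MDP with $S$ states, $A$ actions and diameter $D$.

We give a deterministic algorithm whose regret on *every* such run of length $T$ is $\tilde O(DSA\cdot B(T/SA))$, plus a term that depends only on $B$, $D$, $S$ and $A$. For even $S$, $A\ge3$ and $D\ge 8+4\log_AS$, the leading term is optimal up to logarithmic factors. For the confidence regions of UCRL2 and large $T$, the minimax regret in this range is thus of order $DS\sqrt{AT\log(AT/\delta)}$, up to a factor $\log S$. This is the rate originally proved for UCRL2.

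UCRL2 itself, in its original form with known mean rewards, does not have this guarantee. On a family of MDPs with $S=A^2$, it can be made to exceed the rate by a factor of order $S^{1/4}$, although its confidence regions never fail.

## 1 Introduction

Let $M$ be an MDP with a set $\mathcal S$ of $S\ge2$ states and with $A$ actions. For a state-action pair $z=(s,a)$, we write $p(\cdot|z)$ for the transition probabilities and $\bar r(z)\in[0,1]$ for the mean reward. The *diameter* $D$ is the smallest number such that any state can be reached from any other in expected time at most $D$. We assume that it is finite. The optimal average reward $\rho^*$ is then the same from all states, and a learner who collects rewards $r_1,\dots,r_T$ has *regret*
$$\Delta(M,T):=T\rho^*-\sum_{t=1}^T r_t .$$

Auer, Jaksch and Ortner [4] showed that their algorithm UCRL2 has regret $O(DS\sqrt{AT\log(AT/\delta)})$ with high probability. They first prove that the observed transition frequencies stay close to $p$. For upper confidence algorithms in bandit problems, such a statement is all the probability that is needed, and the rest of the proof is deterministic. In an MDP, the proof goes on to apply the Azuma-Hoeffding inequality along the learner's trajectory. *Does learning in an MDP need this additional randomness, or is it enough that the frequencies are right?*

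To make the question precise, we let an arbitrary *environment* answer each action with a reward in $[0,1]$ and a next state. The environment may know the learner's algorithm and the whole history. After $t$ steps, let $N_t(z)$ be the number of uses of $z$, let $P_t(z,s')$ be the number of those that led to $s'$, and let $R_t(z)$ be their total reward.

A *tolerance* is a nondecreasing function $B:(0,\infty)\to[4,\infty)$ such that $B(n)/n$ is nonincreasing and tends to $0$. A run of length $T$ *conforms* to $M$ with tolerance $B$ if, for all $t\le T$ and all $z$ with $n:=N_t(z)\ge1$,
$$\|P_t(z,\cdot)-n\,p(\cdot|z)\|_1\le B(n)\qquad\text{and}\qquad |R_t(z)-n\,\bar r(z)|\le B(n).\tag{1}$$
No independence or Markov property is assumed.

The confidence regions of UCRL2 give the main example. For $\delta\in(0,1]$ let
$$\beta_t:=12S\log(2A(t+1)/\delta).$$
We call a run *$\delta$-regular* if (1) holds with $\sqrt{\beta_tn}$ in place of $B(n)$. For the transitions, this says exactly that $M$ always lies in the confidence regions of UCRL2. A run sampled from $M$ is $\delta$-regular with probability at least $1-\delta$, by [4, Lemma 7] and Hoeffding's inequality.

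### 1.1 Results

Our algorithm QTOUR is described in Section 2. It is deterministic, and it is given $B$ but neither $D$ nor $T$. Let $J:=\lceil\log_2S\rceil$, let $\nu(x)$ be the least integer $n\geq 1$ with $B(n)/n\le1/x$, and let
$$T_0:=SA\,\big(18D\,\nu(5760JD)+\nu(73DS)\big).$$

**Theorem 1.** *If a run of QTOUR of length $T$ conforms to $M$ with the tolerance $B$ given to the algorithm, then*
$$\Delta(M,T)\le 8T_0+O\Bigg(DSA\log S\sum_{0\le j\le\log_2(T/SA)}B\Big(\frac{T}{2^jSA}\Big)\Bigg).$$

**Theorem 2.** *Let $B$ be a tolerance, $S$ even, $A\ge3$, $D\ge8+4\log_AS$ and $T\ge1$. For every algorithm, possibly randomized, there are an MDP $M$ of diameter at most $D$ and an environment whose runs all conform to $M$, such that with probability at least $1/2$*
$$\Delta(M,T)\ge\min\Big\{\frac T6,\ \frac{DSA}{1152}\,B\Big(\frac T{SA}\Big)\Big\}.$$
*This holds even if the rewards are deterministic and known.*

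**Corollary 3.** *Let $S,A,D$ be as in Theorem 2, and let $T\ge D^4S^6A\log(2AT/\delta)$. Consider the smallest regret that a learner who knows $T$ and $\delta$ can guarantee on all $\delta$-regular runs, over all MDPs of diameter at most $D$. It is*
$$\Omega\Big(DS\sqrt{AT\log(2AT/\delta)}\Big)\qquad\text{and}\qquad O\Big(DS\sqrt{AT\log(2AT/\delta)}\,\log S\Big).$$

**Theorem 4.** *There are absolute constants $c>0$ and $A_0$ with the following property. Let $A\ge A_0$, $S=A^2$ and $\delta\in(0,1]$, and let $T$ be sufficiently large. Then there are an MDP $M$ of diameter at most $5$ and an environment such that the run of UCRL2, as stated in [4] with known mean rewards, is $\delta$-regular and*
$$\Delta(M,T)\ge c\,S^{3/2}\sqrt{T\log(2AT/\delta)}.$$

In Theorem 4 we have $DS\sqrt A\le5S^{5/4}$. So the martingale step cannot be dropped from the analysis of UCRL2, but a different algorithm does without it at the price of a factor $\log S$.

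Corollary 3 also explains the remark in [4] that the factors $\sqrt S$ and $\sqrt D$ separating their upper and lower bounds seem hard to remove. No argument that uses only the validity of these confidence regions can remove either factor, for any algorithm.

For a constant tolerance $B\equiv b$, Theorem 1 gives regret
$$O\big(bDSA\,(\log S\,\log T+S+D\log S)\big),$$
with no assumption on a gap between policies. This covers simulators that replace random transitions by low-discrepancy sequences.

The difficulty is that (1) restricts only *net* deviations. The environment can withhold a state while the learner wants to reach it, and make up the shortfall once the learner wants to avoid it. The same tolerance can thus be used again whenever the learner changes its goal. Theorem 4 exploits this. QTOUR limits it by pursuing all its goals at once.

### 1.2 Relation to Previous Work

For runs sampled from $M$, the rate $\tilde O(\sqrt{DSAT})$ is now known to be attainable, even with the bias span in place of $D$. This is due to Zhang and Ji [21], Boone and Zhang [6], and Zamir, Zurek and Chen [20]. These analyses use martingale concentration, and by Corollary 3 their guarantees cannot extend to all $\delta$-regular runs.

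Work on corrupted transitions [10, 13] and on non-stationary MDPs [19] also departs from the stochastic model. Its bounds depend on a *sum of absolute values* of deviations or changes. Under (1) such sums can be linear in $T$, already for constant $B$, and the bounds are then trivial. Appel and Kosoy [3] let an adversary choose each transition distribution from a set, and compete with the maximin value. We put no constraint on a single step, and compete with $\rho^*$. We know of no earlier regret bound for MDPs under a condition like (1).

The idea of replacing a stochastic assumption by a constraint on cumulative counts is familiar from adversarial queueing theory [7] and robust optimization [5]. Closest to our model are the rotor and stack walks of Holroyd and Propp [8]. They show that low-discrepancy transitions reproduce the hitting times and stationary distribution of a fixed Markov chain. Our inequality (3) is a form of their telescoping argument. Their setting involves neither control nor learning.

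QTOUR builds on three known ideas. Its warm-up uses the "known states" of Kearns and Singh [11]. Its plans use a logarithmic barrier on occupancy measures, as in [12], which acts as inverse gap weighting [1, 15]. Its tours adapt the last-exit construction of Euler tours by van Aardenne-Ehrenfest and de Bruijn [17]. Collecting prescribed numbers of samples in a stochastic MDP has been studied in [2, 16, 18]. Our main new tool, Lemma 6, makes this possible against an adversary.

## 2 The QTOUR Algorithm

For a vector $y$ indexed by state-action pairs, let $|y|:=\sum_zy(z)$ be its *mass*. Its *defect* under transition probabilities $p'$ is outflow minus inflow,
$$\partial_{p'}y(s):=\sum_ay(s,a)-\sum_zy(z)\,p'(s|z).$$
A *$p'$-circulation* is a vector $y\ge0$ with $\partial_{p'}y=0$. By the linear programming formulation of average reward MDPs [14], $\rho^*$ is the maximum of $\langle\bar r,y\rangle$ over the $p$-circulations of mass $1$.

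We write $\hat p$ and $\hat r$ for the empirical transition probabilities and mean rewards, and abbreviate $\partial:=\partial_{\hat p}$. The unit vector of state $s$ is $\mathbf e_s$, and $\mathbf u_V$ is the uniform distribution on $V\subseteq\mathcal S$.

QTOUR (Figure 1) begins with a warm-up that finds an upper bound $H$ on the diameter. It then proceeds in episodes. Each episode computes a *plan* $x$, which says how often each pair is to be used, and carries it out in a few *tours*.

---

**Input:** A tolerance $B$.

**Warm-up. For** $d=1,2,4,\dots$ **do**

1. Let $n_d:=\nu(1440Jd)$. At any time, let $U$ be the set of states in which some action has been used fewer than $n_d$ times.
2. **While** $U\ne\emptyset$ and, under $\hat p$, $U$ can be reached from every state in expected time at most $d$: fix a policy minimizing these times. Until $U$ changes, follow this policy outside $U$ and choose a least used action inside $U$.
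3. **If** $U=\emptyset$ and $\hat p$ has diameter at most $d$, set $H:=4d$ and end the warm-up.

**For** episodes $k=1,2,\dots$ **do**

*Compute the plan:*

4. Let $t_k$ be the number of steps so far, and let $o$ be the current state. Fix $\hat p$ and $\hat r$ for the episode. Let $\pi_o$ be a policy minimizing the expected times to reach $o$ under $\hat p$.
5. Let $\varepsilon_1:=1/(4J)$, and for $k>1$ let $\varepsilon_k:=\max\{\varepsilon_{k-1}/4,\ 90HSA\,B(t_k/SA)/t_k\}$. Set $K_k:=\varepsilon_kt_k/H$ and $\lambda_k:=\varepsilon_kt_k/(3SA)$.
6. Let $x$ maximize $\langle\hat r,x\rangle+\lambda_k\sum_z\log x(z)$ over the $\hat p$-circulations of mass $t_k$. Set $g:=x$ and $V:=\mathcal S$.

*Execute the plan.* **While** $V\neq\emptyset$, make a tour:

7. Choose $y\ge0$ of least mass with $\partial(g+y)=K_k(\mathbf e_o-\mathbf u_V)$. Set $g:=\lceil g+y\rceil$, coordinatewise.
8. Repeat the following in the current state $s$. If $g(s,a)\ge1$ for some $a$, choose such an $a$ and decrease $g(s,a)$ by $1$. Otherwise choose $\pi_o(s)$ if $s\ne o$, and stop if $s=o$.
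9. Remove from $V$ all states $s$ with $g(s,\cdot)=0$.

**Figure 1:** The QTOUR algorithm.

---

### 2.1 Tours and their defects

For a vector $b$ on $\mathcal S$ with sum zero, such as a defect, let $\|b\|:=\frac12\|b\|_1$. This is the sum of the positive entries of $b$. Hence $b(U):=\sum_{s\in U}b(s)\le\|b\|$ for every set $U$, and $|\langle b,\varphi\rangle|\le c\|b\|$ whenever $0\le\varphi\le c$. A finite diameter lets us realize any defect.

**Lemma 5.** *If $p'$ has diameter at most $H$ and $b$ has sum zero, then there is $y\ge0$ with $\partial_{p'}y=b$ and $|y|\le H\|b\|$.*

*Proof.* The expected state-action counts of a fastest passage from $s$ to $s'$ have mass at most $H$ and defect $\mathbf e_s-\mathbf e_{s'}$. The vector $b$ is a nonnegative combination of such differences with total weight $\|b\|$. $\square$

In particular, the all-ones vector can be extended to a circulation, so the maximizer in Step 6 is strictly positive.

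We call $g$ the *quota*, and a step that uses $\pi_o$ a *homing step*. A tour could return to $o$ and stop while much of the quota is unused. Step 7 guards against this by adding a flow from $o$ into the states of $V$. Within a tour, a state is left by a homing step only after its quota is exhausted. This last-exit rule gives the following lemma, which holds for any environment.

**Lemma 6.** *Consider any moment of a tour, and let $K:=K_k$. Let $v$ count all steps of the tour so far, and let $f$ count its homing steps. Let $U:=\{s:g(s,\cdot)\ne0\}$ and $e:=\|\partial v\|+SA$. If $\hat p$ has diameter at most $H$, then*
$$\|\partial g\|\le K+e\qquad\text{and}\qquad|f|\le H(K+e).$$
*At the end of the tour, moreover, $|U\cap V|\le\frac eK|V|$.*

*Proof.* Let $q$ be the quota after Step 7, so that $v=q-g+f$. Rounding changes the defect by at most $SA$ in norm. Thus $b:=\partial g-\partial f=\partial q-\partial v$ satisfies
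$$\|b-K(\mathbf e_o-\mathbf u_V)\|\le e,$$
and in particular $\|b\|\le K+e$.

Since $g$ vanishes outside $U$, we have $\partial g\le0$ outside $U$. By the last-exit rule $f$ vanishes on $U$, so $\partial f\le0$ on $U$. It follows that $\partial g\le b$ on $U$ and $\partial f\le-b$ outside $U$. Summing positive entries gives $\|\partial g\|\le\|b\|$ and $\|\partial f\|\le\|b\|$.

Let $\tau(s)\in[0,H]$ be the expected time to reach $o$ from $s$ under $\pi_o$ and $\hat p$. For $s\neq o$ we have $\tau(s)-\langle\hat p(\cdot|s,\pi_o(s)),\tau\rangle=1$. Therefore $|f|=\langle\partial f,\tau\rangle\le H(K+e)$.

Finally, $\partial g(U)=-\partial g(\mathcal S\setminus U)\ge0$ and $\partial f(U)\le0$, so $b(U)\ge0$. At the end of the tour $o\notin U$, and hence $0\le b(U)\le e-K|U\cap V|/|V|$. $\square$

## 3 Analysis of QTOUR

In this section the run conforms to $M$, and all times are at most $T$.

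### 3.1 Basic properties

Let $E(t):=2SA\,B(t/SA)$. Then $E$ is nondecreasing, $E(t)/t$ is nonincreasing, and $E(t)\ge8SA$. The monotonicity properties of $B$ give
$$B(n)\le B(m)(1+n/m)\qquad\text{for all }n,m>0.\tag{2}$$
Taking $m=t/SA$ shows that the sum of $B(N_t(z))$ over the pairs used so far is at most $E(t)$.

Let $v$ count the steps of an interval that ends by time $t$. The numbers of departures and arrivals in this interval agree in every state, except for the first and the last. Applying (1) at both ends of the interval shows that the vector of arrivals is within $L_1$-distance $2E(t)$ of $\sum_zv(z)p(\cdot|z)$. Thus
$$\|\partial_pv\|\le1+E(t).\tag{3}$$

Define the *loss* of a vector $y$ as $\ell(y):=\rho^*|y|-\langle\bar r,y\rangle$. It is linear, at most $|y|$ for $y\ge0$, and nonnegative on $p$-circulations. By (1),
$$\Delta(M,T)\le\ell(N_T)+E(T).\tag{4}$$

**Lemma 7.** *The warm-up takes at most $T_0$ steps. When it ends, $D\le H\le16D$. From then on $\hat p$ has diameter at most $H$, and $B(N_t(z))/N_t(z)\le1/(360JH)$ for all $z$.*

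The proof is given in Appendix A. By the lemma, $45HE(t_1)/t_1\le\varepsilon_1$. Step 5 then ensures that $\varepsilon_k$ is nonincreasing and that
$$\varepsilon_k\le\frac1{4J},\qquad E(t_k)\le\frac{K_k}{45}.\tag{5}$$

### 3.2 The quality of the plan

Fix an episode and drop the index $k$. Let $w(z):=B(N_t(z))/N_t(z)$, which bounds the errors of both $\hat p(\cdot|z)$ and $\hat r(z)$. Let $W(y):=H\langle w,y\rangle$. We maintain the invariant
$$W(y)\le\tfrac16\big(\ell(y)+\varepsilon|y|\big)\qquad\text{for every $p$-circulation }y.\tag{6}$$
It says that circulations of small loss use mostly well estimated pairs. By Lemma 7 it holds in the first episode.

**Lemma 8.** *Assume (6). Then $W(x)\le\varepsilon t/3$ and $\ell(x)\le2\varepsilon t/3$. Further, once each pair $z$ has been used at least $x(z)$ times, (6) holds for the new counts with $\varepsilon/4$ in place of $\varepsilon$.*

*Proof.* Let $\hat\ell(y):=\rho^*|y|-\langle\hat r,y\rangle$. For $y\ge0$ we have $\hat\ell(y)\le|y|$ and $|\hat\ell(y)-\ell(y)|\le W(y)/2$.

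If $y$ is a circulation for one of $p$ and $\hat p$, then its defect under the other has norm at most $\frac12\langle w,y\rangle$. By Lemma 5 there is a circulation $y'\ge y$ for the other with $|y'-y|\le W(y)/2$. We call $y'$ the *repair* of $y$.

Let $y$ be a $\hat p$-circulation. Applying (6) to its repair gives
$$W(y)\le W(y')\le\tfrac16\big(\hat\ell(y)+\varepsilon|y|+\tfrac32W(y)\big).$$
Also $0\le\ell(y')\le\hat\ell(y)+W(y)$. Rearranging these two inequalities yields
$$W(y)\le\tfrac29\big(\hat\ell(y)+\varepsilon|y|\big),\qquad\hat\ell(y)\ge-\tfrac13\varepsilon|y|.\tag{7}$$

Next, let $y^*$ be an optimal $p$-circulation of mass $1$. By (6), $W(y^*)\le\varepsilon/6$. So its repair has mass at least $1$ and $\hat\ell$-value at most $\varepsilon/6$. Rescaling gives a $\hat p$-circulation $y^\circ$ of mass $t$ with $\hat\ell(y^\circ)\le\varepsilon t/6$.

The first-order optimality condition for $x$ states that every $\hat p$-circulation $y$ of mass $t$ satisfies
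$$\lambda\sum_z\frac{y(z)}{x(z)}\le\hat\ell(y)-\hat\ell(x)+\frac{\varepsilon t}3.\tag{8}$$
The choice $y=y^\circ$ gives $\hat\ell(x)\le\varepsilon t/2$. Then $W(x)\le\varepsilon t/3$ by (7), and $\ell(x)\le\hat\ell(x)+W(x)/2\le2\varepsilon t/3$.

For the last claim, insert $\hat\ell(x)\ge-\varepsilon t/3$ into (8). By homogeneity, every $\hat p$-circulation $y$ satisfies
$$\lambda\sum_z\frac{y(z)}{x(z)}\le\hat\ell(y)+\tfrac23\varepsilon|y|.$$
Let $w^+$ and $W^+$ refer to the new counts. By (5) we have $H\,B(t/SA)\le\lambda/30$, so (2) gives
$$Hw^+(z)\le H\,\frac{B(x(z))}{x(z)}\le\frac1{30}\Big(\frac\lambda{x(z)}+\frac\varepsilon3\Big).$$
For a $p$-circulation $y$ with repair $y'$ we obtain
$$W^+(y)\le W^+(y')\le\frac{\hat\ell(y')+\varepsilon|y'|}{30}\le\frac{\ell(y)+\varepsilon|y|+\frac32W(y)}{30}\le\frac{\ell(y)+\varepsilon|y|}{24},$$
where the last step uses (6). As $\ell(y)\ge0$, this is at most $\frac16(\ell(y)+\frac\varepsilon4|y|)$. $\square$

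### 3.3 Bounding the loss of an episode

**Lemma 9.** *Assume (6). At every moment of the episode, its counts $\bar v$ so far satisfy $|\bar v|\le2t$ and $\ell(\bar v)\le7JHK$. When the episode ends, $\bar v\ge x$.*

*Proof.* Let the *surplus* $u\ge0$ be the sum of all increases of $g$ in Step 7 and of all homing counts in the episode so far. Then
$$\bar v=x+u-g.\tag{9}$$

Consider a moment at which $|u|\le4JHK$. By (5), $4JHK\le t$, so $|\bar v|\le2t$ and the time is at most $3t$. The quota $g$ and the counts $v$ of the current tour are both at most $x+u$. By Lemmas 7 and 8,
$$\langle w,x+u\rangle\le\frac K3+\frac{4JHK}{360JH}=\frac{31K}{90}.$$
Hence, by (3) and (5), the quantity $e$ of Lemma 6 satisfies
$$e\le1+E(3t)+\tfrac12\langle w,v\rangle+SA\le\tfrac{13}4E(t)+\tfrac{31}{180}K<\tfrac14K.$$

So as long as $|u|\le4JHK$, Lemmas 5 and 6 give the following.

- We have $\|\partial g\|\le\frac54K$, so Step 7 adds mass at most $\frac94HK+SA$.
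- A tour has at most $\frac54HK$ homing steps.
- A completed tour reduces $|V|$ by a factor of at least $4$, so at most $J$ tours are started.

Each tour therefore contributes at most $\frac72HK+SA\le4HK-1$ to $|u|$. It follows by induction over the operations of the episode that $|u|\le4JHK-1$ throughout. Indeed, a homing step raises $|u|$ by only $1$, so the bounds above still apply after it. The increase in Step 7 is controlled by $\|\partial g\|$ just before that step.

When a state $s$ is removed from $V$ we have $g(s,\cdot)=0$, and (9) gives $\bar v(s,\cdot)\ge x(s,\cdot)$. Thus $\bar v\ge x$ at the end of the episode.

It remains to bound the loss. We have $\|\partial_pg\|\le\frac54K+\frac{31}{180}K\le\frac32K$. By Lemma 5, adding mass at most $\frac32HK$ turns $g$ into a $p$-circulation, so $\ell(g)\ge-\frac32HK$. With (9), Lemma 8 and $\varepsilon t=HK$, we get
$$\ell(\bar v)\le\tfrac23HK+4JHK+\tfrac32HK\le7JHK.\qquad\square$$

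### 3.4 Summing over episodes: Proof of Theorem 1

If the warm-up has not ended before time $T$, then $\Delta(M,T)\le T\le T_0$. Otherwise, Lemmas 8 and 9 and $\varepsilon_{k+1}\ge\varepsilon_k/4$ show by induction that (6) holds in every episode, and that $2t_k\le t_{k+1}\le3t_k$.

By Step 5, $K_{k+1}\le\frac34K_k+45E(t_{k+1})$. Summing over the episodes started before time $T$ gives
$$\sum_kK_k\le4K_1+180\sum_kE(t_k).$$
The warm-up has loss at most $t_1\le T_0$, and $28JHK_1=7t_1$. By (4) and Lemma 9,
$$\Delta(M,T)\le8T_0+E(T)+1260\,JH\sum_kE(t_k).$$
The times $t_k$ lie in $[SA,T]$ and at least double from one episode to the next. So the last sum is at most $\sum_{0\le j\le\log_2(T/SA)}E(T/2^j)$. Since $H\le16D$, the theorem follows. $\square$

## 4 The Lower Bounds

### 4.1 Proof of Theorem 2

We use the two-state MDP of [4, Section 4], with an environment that hides the better action completely for as long as (1) allows. Let
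$$\kappa:=\frac4D,\qquad Q:=\frac S2\Big\lfloor\frac A2\Big\rfloor\ge\frac{SA}6,\qquad n_0:=\frac{2T}Q,\qquad\varepsilon:=\min\Big\{\kappa,\frac{B(n_0)}{4n_0}\Big\}.$$

There are $S/2$ copies, each consisting of a bad state with reward $0$ and a good state with reward $1$. The run starts in a bad state. Every action in a good state leads to the bad state of its copy with probability $\kappa$. Each bad state has $\lfloor A/2\rfloor$ *trial* actions, which lead to the good state of its copy with probability $\kappa$. For one trial pair $z^*$ this probability is $\kappa+\varepsilon$. With the remaining probability these actions leave the state unchanged.

The other $a:=\lceil A/2\rceil\ge\sqrt A$ actions lead from bad state $i$ to the bad states $ai+j \bmod S/2$, for $0\le j<a$. The diameter is thus at most $2/\kappa+\lceil\log_a(S/2)\rceil\le D$.

The environment is deterministic. Among the first $n$ uses of a pair, the number that change the state is

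- $\lceil\kappa n\rceil$ for a pair in a good state,
- $\lfloor\kappa n\rfloor$ for a trial pair other than $z^*$,
- $\lfloor\kappa n+\varepsilon\max\{0,n-n_0\}\rfloor$ for $z^*$.

All $L_1$-deviations are at most $2+2\varepsilon\min\{n,n_0\}\le2+B(n)/2\le B(n)$, so every run conforms.

Now consider the environment in which no trial pair is special. In each copy, the number of moves to the bad state is at least $\kappa$ times the time spent in the good state. It is at most the number of moves to the good state, which is at most $\kappa$ times the time spent in the bad state. So the total reward is at most $T/2$.

In this environment, some trial pair is used at most $T/Q$ times in expectation. Choose it as $z^*$. With probability at least $1/2$ it is used at most $n_0$ times, and then the two environments produce the same run. Since
$$\rho^*\ge\frac{\kappa+\varepsilon}{2\kappa+\varepsilon}\ge\frac12+\frac\varepsilon{6\kappa},$$
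this run has regret at least $\min\{T/6,\ DQ\,B(n_0)/192\}$. The theorem follows from $Q\ge SA/6$ and $n_0\ge T/SA$. $\square$

### 4.2 Proof of Corollary 3

For $n\ge1$ let $B_-(n):=\sqrt{\beta_nn}$ and $B_+(n):=\sqrt{\beta_Tn}$, and extend both as constants to $(0,1]$. They are tolerances. A run that conforms with $B_-$ is $\delta$-regular, and a $\delta$-regular run conforms with $B_+$.

Write $L:=\log(2AT/\delta)$. For $B_+$ the sum in Theorem 1 is geometric and $\nu(x)=O(SLx^2)$, so $T_0=O(D^3S^4AL)$. By the assumption on $T$ this is $O(DS\sqrt{ATL})$, which gives the upper bound. The same assumption gives $\beta_{T/SA}\ge6SL$ and $DS\sqrt{ATL}\le T$. So Theorem 2, applied to $B_-$, gives the lower bound. $\square$

### 4.3 The construction behind Theorem 4

The MDP has two equally good loops and a gate that occasionally leads to one of them. Leaving a loop on purpose has a small cost. By moving its estimate to the edge of the confidence region, the environment makes one loop look worse than the other. It then directs every exit from the gate into that loop, and UCRL2 pays each time to leave.

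Before the counts at the gate become implausible, the environment exchanges the roles of the loops and forces a new episode. The earlier deviation at the gate is now repaid, and the repayment costs UCRL2 as well. This can be repeated $\Omega(S)$ times. The proof is given in Appendix B.

## 5 Outlook

Our upper and lower bounds differ by a factor $\log S$ and by the additive term $T_0$, which we have not optimized. For slowly growing tolerances they differ by up to a further factor $\log T$. We do not know whether any of these is necessary. QTOUR also needs to know $B$.

Theorem 4 does not determine the worst case of UCRL2 on regular runs, and it is proved for the algorithm of [4] rather than for the later version in [9]. It would be interesting to know whether a small change to UCRL2, such as updating an estimate only when its own count doubles, already achieves the rate of Corollary 3.

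## References

[1] N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. In *Proc. ICML*, 1999.

[2] A. Al-Marjani, A. Tirinzoni, and E. Kaufmann. Active coverage for PAC reinforcement learning. In *Proc. COLT*, 2023.

[3] A. Appel and V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.

[4] P. Auer, T. Jaksch, and R. Ortner. Near-optimal regret bounds for reinforcement learning. Report, University of Leoben, December 3, 2007.

[5] C. Bandi and D. Bertsimas. Tractable stochastic analysis in high dimensions via robust optimization. *Math. Program.*, 134:23–70, 2012.

[6] V. Boone and Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. In *Proc. NeurIPS*, 2024.

[7] A. Borodin, J. Kleinberg, P. Raghavan, M. Sudan, and D. P. Williamson. Adversarial queuing theory. *J. ACM*, 48:13–38, 2001.

[8] A. E. Holroyd and J. Propp. Rotor walks and Markov chains. arXiv:0904.4507, 2009.

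[9] T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *J. Mach. Learn. Res.*, 11:1563–1600, 2010.

[10] T. Jin, J. Liu, C. Rouyer, W. Chang, C.-Y. Wei, and H. Luo. No-regret online reinforcement learning with adversarial losses and transitions. In *Proc. NeurIPS*, 2023.

[11] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Mach. Learn.*, 49:209–232, 2002.

[12] C.-W. Lee, H. Luo, C.-Y. Wei, and M. Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. In *Proc. NeurIPS*, 2020.

[13] T. Lykouris, M. Simchowitz, A. Slivkins, and W. Sun. Corruption-robust exploration in episodic reinforcement learning. In *Proc. COLT*, 2021.

[14] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[15] D. Simchi-Levi and Y. Xu. Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. *Math. Oper. Res.*, 47, 2022.

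[16] J. Tarbouriech, M. Pirotta, M. Valko, and A. Lazaric. A provably efficient sample collection strategy for reinforcement learning. In *Proc. NeurIPS*, 2021.

[17] T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. *Simon Stevin*, 28:203–217, 1951.

[18] T. Wang. Average-reward policy identification from a single continuing trajectory. arXiv:2610.20486, 2026.

[19] C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. In *Proc. COLT*, 2021.

[20] G. Zamir, M. Zurek, and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

[21] Z. Zhang and X. Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. In *Proc. NeurIPS*, 2019.

## A Proof of Lemma 7

**Lemma 7.** *The warm-up takes at most $T_0$ steps. When it ends, $D\le H\le16D$. From then on $\hat p$ has diameter at most $H$, and $B(N_t(z))/N_t(z)\le1/(360JH)$ for all $z$.*

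*Proof.* We use a standard perturbation argument. Suppose that under $p'$ a policy $\pi$ reaches a set $U$ in expected times $\tau(s)\le d$. Suppose also that, outside $U$, the rows of $p''$ are within $L_1$-distance $1/d$ of those of $p'$. Then
$$\tau(s)-\langle p''(\cdot|s,\pi(s)),\tau\rangle\ge\tfrac12\qquad\text{for }s\notin U.\tag{10}$$
By optional stopping, $\pi$ reaches $U$ under $p''$ in expected time at most $2d$.

At level $d$ of the warm-up, the rows of $\hat p$ outside $U$ are within $1/(1440Jd)$ of those of $p$. If $d\ge2D$, the empirical hitting times in Steps 2 and 3 are therefore at most $2D\le d$, and the warm-up does not pass to the next level. Hence always $d<4D$.

When the warm-up ends, the same argument gives $D\le2d$. One more application shows that every later $\hat p$ has diameter at most $4d=H$. The last claim of the lemma holds because $N_t(z)\ge n_d$.

It remains to bound the number $t$ of steps taken up to any moment of the warm-up. Consider one pass of the loop in Step 2, with empirical hitting times $\tau\le d$. Let $u$ and $f$ count its steps inside and outside $U$. By (10), $\langle\partial_pf,\tau\rangle\ge|f|/2$. Also $\langle\partial_pu,\tau\rangle\ge-d|u|$. With (3) this gives
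$$|f|\le2d\,(|u|+1+E(t)).$$

There are at most $S$ passes per level, and the values of $d$ sum to less than $8D$. In total there are at most $SA\,\nu(5760JD)$ steps inside $U$. Therefore
$$t\le9DSA\,\nu(5760JD)+18DS\,E(t).$$
So either $t\le18DSA\,\nu(5760JD)$ or $t\le36DS\,E(t)$. In the second case $n:=t/SA$ satisfies $B(n)/n\ge1/(72DS)$, and thus $n<\nu(73DS)$. In both cases $t\le T_0$. $\square$

## B Proof of Theorem 4

We use the following properties of UCRL2 from [4]. Any ties that its definition leaves open may be broken by an arbitrary fixed rule.

- For an episode that starts after $t$ steps, a model is *plausible* if it has the true mean rewards and each row $\tilde p(\cdot|z)$ is within $L_1$-distance $\sigma(z):=\sqrt{\beta_t/\max\{1,N_t(z)\}}$ of $\hat p(\cdot|z)$. UCRL2 chooses a plausible model and a deterministic stationary policy whose average reward $\tilde\rho$ is state independent and maximal.
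- If $M$ is plausible, then the Poisson equation of the chosen model and policy has a solution of span at most $D$ [4, Lemma 6].
- The episode ends when the pair about to be used has already been used $\max\{1,N_t(z)\}$ times in it. There are $O(SA\log T)$ episodes. If $v_k$ are the counts in episode $k$ and $N$ the total counts, then $\sum_kv_k(z)\sigma_k(z)\le3\sqrt{\beta_TN(z)}$ [4, Appendix C].

In this appendix, $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ with $S$ and $\delta$ fixed. The constants $c_1$, $C_1$ and $\Lambda\ge1$ are absolute, and $\Lambda$ is chosen in Section B.2. Let
$$\beta:=\beta_T,\qquad\omega:=\sqrt{\beta/T},\qquad F:=\omega T=\sqrt{\beta T},$$
$$m:=\lfloor S/10^4\rfloor,\qquad\eta:=m\omega/10,\qquad\zeta:=\Lambda\omega,\qquad\theta:=1/(100\Lambda).$$
We take $A_0$ so large that $m\ge\max\{100\Lambda,10^5\}$. Then $\zeta\le\eta/10$. All radii $\sigma(z)$ up to time $T$ are at least $\omega$.

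### B.1 The MDP

There are five *main* states: the gate $G$, where the run starts, and two loops $\{X_i,Y_i\}$ for $i=1,2$. They have seven main pairs, with deterministic rewards.

| Pair | State | Reward | Next state |
|---|---|---|---|
| wait | $G$ | $5/6$ | $X_1$ and $X_2$ with probability $\eta$ each, otherwise $G$ |
| go$_i$ | $X_i$ | $1$ | $Y_i$ with probability $1/2$, $G$ with probability $\zeta$, otherwise $X_i$ |
| stay$_i$ | $Y_i$ | $1/2$ | $X_i$ |
| leave$_i$ | $Y_i$ | $1/2-\theta$ | $G$ |

The other states are a root, $A$ inner states, and $S-A-6\ge S/2$ *spare* states. All other pairs are *side* pairs, which are deterministic and have reward $0$. They lead from the main states to the root, from the root onto the inner states, from the inner states onto all main and spare states, and from the spare states to $G$. The diameter is at most $5$.

Let $h:=-1/3$ on $Y_1$ and $Y_2$, and $h:=0$ elsewhere. For any transition probabilities $\tilde p$ and any pair $z=(s,a)$, define
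$$\alpha(z):=\bar r(z)+\langle\tilde p(\cdot|z),h\rangle-h(s)-\tfrac56.$$
A stationary distribution $\mu$ of a policy under $\tilde p$ has average reward $\frac56+\langle\mu,\alpha\rangle$. For every $\tilde p$,
$$\alpha(\text{go}_i)\le\tfrac13\big(\tfrac12-\tilde p(Y_i|\text{go}_i)\big),\quad\alpha(\text{wait}),\,\alpha(\text{stay}_i)\le0,\quad\alpha(\text{leave}_i)\le-\theta,\quad\alpha(\text{side})\le-\tfrac12.\tag{11}$$
For $\tilde p=p$, the function $\alpha$ vanishes on wait, go and stay. Hence $\rho^*\ge5/6$.

The *excess* of loop $i$ is $P_t(\text{go}_i,Y_i)-N_t(\text{go}_i)/2$. Suppose that both excesses are at least $-O(1)$. Applying (11) to the empirical transitions and telescoping $h$ along the run gives
$$\sum_{\tau\le t}\big(\tfrac56-r_\tau\big)\ge\theta N_t(\text{leave})+\tfrac12N_t(\text{side})-O(1).\tag{12}$$

Write $\sigma_i:=\sigma(\text{go}_i)$, and call loop $i$ *accurate* if the estimate for go$_i$ has $L_1$-error at most $\sigma_i/100$. Let $\pi_i$ be a policy that uses wait, both go pairs, stay$_i$ and leave$_{3-i}$.

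If $M$ is plausible and loop $i$ is accurate, then moving probability $x:=0.495\min\{1,\sigma_i\}$ from $Y_i$ to $X_i$ in the row of go$_i$ gives a plausible model. In this model $\pi_i$ reaches $G$ from every state. Its stationary distribution satisfies
$$\eta\mu(G)=\zeta\mu(X_i),\quad\mu(Y_i)\le\tfrac12\mu(X_i),\quad\mu(X_{3-i})\le2\zeta\mu(X_i),\quad\mu(Y_{3-i})\le\zeta\mu(X_i).$$
So $\mu(X_i)\ge0.62$ for large $T$. As $\theta\zeta=\omega/100$, we obtain
$$\tilde\rho-\tfrac56\ge\mu(X_i)\big(\tfrac x3-\theta\zeta\big)\ge0.096\min\{1,\sigma_i\}.\tag{13}$$

### B.2 The first phase

For any finite distribution there is a sequence of outcomes in which every count stays within $1$ of its mean at all times [8, Proposition 11]. In the first phase, the environment follows such a sequence for each pair. The phase ends when an episode first starts after $t_0\ge T/8$ steps. Then $t_0\le T/4+SA$, and the run so far is $\delta$-regular. In this subsection $N:=N_{t_0}$.

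For an episode $k$ of this phase, the Poisson equation gives
$$\sum_zv_k(z)\big(\tilde\rho_k-\bar r(z)\big)\le D\,\|\partial_{\tilde p_k}v_k\|\le5\sum_zv_k(z)\sigma_k(z)+O(1).$$
Summed over $k$, the right-hand side is at most
$$15\sqrt{7\beta t_0}+15\sqrt{\beta SA\,N(\text{side})}+O(\log T)\le20F+\tfrac14N(\text{side})+O(\log T).$$
Together with (12), this gives
$$\sum_k|v_k|\big(\tilde\rho_k-\tfrac56\big)+\theta N(\text{leave})+\tfrac14N(\text{side})\le21F.\tag{14}$$
All terms on the left are nonnegative.

The episodes that start after step $\sqrt T$ cover at least $T/9$ steps. In them both loops are accurate, and $\sigma_i^2\ge\beta/(2\max\{1,N(\text{go}_i)\})$. So (13) and (14) give $N(\text{go}_i)\ge c_1T$, where $c_1>0$ does not depend on $\Lambda$ or $S$. By (14), all but $o(T)$ of the visits to $Y_i$ use stay$_i$, so $N(\text{stay}_i)\ge c_1T/3$. With $C_1:=\sqrt{3/c_1}$, we have from now on
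$$\sigma(\text{go}_i),\ \sigma(\text{stay}_i)\le C_1\omega.\tag{15}$$

Fix $\Lambda:=100\max\{C_1,1/c_1\}$, so that $C_1\omega\le\zeta/100$. The gate has been entered at least $\zeta c_1T-1\ge100F-1$ times. By (14), it has been left at most $2\eta N(\text{wait})+2+84F$ times. Hence $N(\text{wait})\ge F/\eta=10T/m$, and from now on
$$\sigma(\text{wait})\le\eta\sqrt{10/m}\le\eta/100.\tag{16}$$

Finally, (14) shows that at least $S/4\ge m$ spare states have been used at most $336F/S$ times each. We reserve $m$ of them.

### B.3 The optimistic policy

Call loop $i$ *spoilt* if its excess is $\Gamma_i+O(1)$, where
$$\Gamma_i:=\tfrac12\sqrt{\beta_{t_0}N_{t_0}(\text{go}_i)}-T^{1/4}.$$
The second phase will use the go pairs only $O(F)=o(T)$ times, and $\beta_t=(1+o(1))\beta_{t_0}$ throughout it. For a spoilt loop, every plausible model therefore has $\tilde p(Y_i|\text{go}_i)\ge\frac12-o(\omega)$. By (11), $\alpha(\text{go}_i)\le o(\omega)$.

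**Lemma 10.** *Consider an episode of the second phase at whose start $M$ is plausible. If both loops are accurate, then the chosen policy uses wait, and it uses go$_i$ and stay$_i$ for some $i$. If loop $i$ is accurate and the other loop is spoilt, then the policy agrees with $\pi_i$ on the main states.*

*Proof.* Let $\mu$ be a stationary distribution of the chosen policy in the chosen model. Let $\sigma\ge\omega$ be the largest $\sigma_i$ of an accurate loop, and let $\mu_0$ be the total weight of the go pairs of accurate loops. These pairs have $\alpha\le0.17\sigma$. By (11) and (13),
$$0.096\,\sigma\le0.17\,\sigma\mu_0+o(\omega)-\theta\mu(\text{leave})-\tfrac12\mu(\text{side}).$$
With (15) it follows that $\mu_0\ge0.55$, $\mu(\text{leave})=o(1)$ and $\mu(\text{side})\le\zeta/100$. Below we also use that $\tilde p(\cdot|z)$ and $p(\cdot|z)$ differ by at most $\sigma(z)$ on any set of states.

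Some accurate loop $i$ has $\mu(\text{go}_i)\ge0.27$. Then $\mu(Y_i)\ge0.13$, so the action in $Y_i$ is stay$_i$. Also $\mu(G)\ge0.26\zeta>\mu(\text{side})$, so the action in $G$ is wait. This proves the first claim.

Now let loop $1$ be accurate and loop $2$ spoilt. Then $\mu(X_1)\ge0.55$ and $\mu(Y_1)\ge0.27$, so $\mu(X_2)\le0.18$. The stationary flow from $X_1$ to $G$ is at least $0.54\zeta$, and at least as much flows out of $G$. By (16), a fraction of at least $0.49$ of this outflow goes to $X_2$. So the flow into loop $2$ is at least $0.26\zeta$.

This exceeds $\mu(\text{side})$, so the action in $X_2$ is go$_2$. Then $\mu(Y_2)\ge0.12\zeta$, so the action in $Y_2$ is not a side action. If it were stay$_2$, then by (15) the flow out of loop $2$ would be at most $0.18\zeta+C_1\omega\le0.19\zeta$. This is less than the inflow, which is impossible. Hence the action is leave$_2$. $\square$

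### B.4 The second phase

Let $L:=\lfloor T/(2m^2)\rfloor$. The second phase has rounds $j=1,\dots,m$, each with three parts. Deterministic pairs follow $M$, except possibly in the very first step.

**Switch.** In round $1$, take $i$ from Lemma 10 and move the learner to $X_i$. Then *spoil* loop $i$ by answering go$_i$ with $Y_i$ until the excess reaches $\Gamma_i$.

In a later round, the learner starts in $G$ and follows $\pi_i$, where loop $i$ is the accurate one. Move it to $X_{3-i}$, and answer go$_{3-i}$ with $X_{3-i}$ until the excess of that loop is within $1$ of zero. Then move the learner to $X_i$ and spoil loop $i$.

In either case, finish with a move from $X_i$ to $G$. After its first step, the switch uses only go and stay pairs. These were used $\Omega(T)$ times in the first phase and are used only $O(F)$ times in the second. So no episode starts in the middle of a switch. Afterwards loop $i$ is spoilt and the other loop is accurate.

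**Restart.** Answer wait with the $j$-th reserved spare state, from which the learner returns to $G$. Repeat this until a new episode has started. By the stopping rule, this takes at most $336F/S+O(1)$ repetitions. Let the learner return to $G$.

**Harvest.** Among the next $jL$ uses of wait, let $\lfloor2\eta n\rfloor$ of the first $n$ lead to the state $X_i$ of the spoilt loop, and let the others lead to $G$. On each arrival in $X_i$, answer go$_i$ first with $X_i$ and then with $Y_i$. This preserves the excess. By Lemma 10, every episode in this part follows $\pi_{3-i}$, so each arrival ends with one use of leave$_i$.

The harvests contain between $T/5$ and $3T/8$ uses of wait. The second phase has $O(F)$ other steps, so it ends before time $T$. For the remaining steps the environment again follows low-discrepancy sequences, which changes all deviations by $O(1)$.

### B.5 Regularity and regret

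We check that the run stays $\delta$-regular. By induction over time, this also justifies each application of Lemma 10. The deviation of a deterministic pair is at most $2$, which is allowed.

For go$_i$, the deviation in coordinate $Y_i$ is the excess, which stays between $-O(1)$ and $\Gamma_i+O(1)$. In all coordinates other than $X_i$ and $Y_i$, the deviation is $O(1+\zeta F)=O(\log T)$. Since the deviations sum to zero, the $L_1$-deviation is at most
$$2\Gamma_i+O(\log T)\le\sqrt{\beta_{t_0}N_{t_0}(\text{go}_i)},$$
which is allowed at all later times. The same estimate shows that a loop with excess $O(1)$ is accurate.

For wait, the harvests have increasing lengths and favor $X_1$ and $X_2$ alternately. Up to the end of round $j$, they therefore contribute at most $2\eta jL+O(1)\le jF/(10m)+O(1)$ to the $L_1$-deviation. The switches and restarts contribute at most $672jF/S+O(1)\le jF/(10m)+O(1)$. Throughout round $j$,
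$$N_t(\text{wait})\ge\frac{10T}m+\frac{j(j-1)}2L\ge\frac{j^2L}4.$$
So the allowed deviation is at least $jF/(3m)$ for large $T$, and the run is $\delta$-regular.

The harvests contain at least $2\eta T/5-m=mF/25-m$ uses of leave. By (12) and $\rho^*\ge5/6$,
$$\Delta(M,T)\ge\frac{\theta mF}{25}-O(1).$$
Here $\theta$ is an absolute constant, $m\ge S/(2\cdot10^4)$, and $F\ge\sqrt{12ST\log(2AT/\delta)}$. This proves Theorem 4. $\square$
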